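# Real-Time Search with Nearly All Moves Locally Optimal

Claude

*Autonomous unpublished manuscript*

**Undirected graphs with bounded degree, bounded integer costs and consistent integer heuristics**

## Abstract

Korf proved that on a tree, real-time-A\* (RTA\*) makes only locally optimal moves while spending constant time on each. On graphs with cycles he kept the first property by giving up the second. We show that both can nearly be kept on every undirected graph with bounded degree and bounded integer edge costs, given a consistent integer heuristic and bounded lookahead. For any fixed ε > 0, a deterministic algorithm spends n^{o(1)} time on each move in the worst case, where n is the number of states generated so far. At all times, at least a 1−ε fraction of its moves have been exactly locally optimal. Under the same assumptions, a second algorithm makes every move locally optimal in O(√n) amortized time. Finally, assuming the k-Cycle Hypothesis, no deterministic algorithm whose moves are all locally optimal runs in O(n^{1/2−α}) amortized time or O(n^{1−α}) worst-case time per move, for any α > 0.

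## 1 Introduction

A move of a search agent is *locally optimal* if it heads along a shortest path to a frontier state that minimizes distance plus heuristic value, among all frontier states generated since the search began. Theorem 1 of Korf [1], developed in [2], says that every move of RTA\* on a tree is locally optimal. For graphs, Korf adds a repair phase that may traverse the whole explored graph before a single move. Later methods repair or recompute distances for the same or similar purposes [3, 4, 5]. We know of no published bound on their time per move on general graphs, even amortized, that is better than linear in the number n of generated states. Methods that do bound the time per move, such as [6], do not promise local optimality.

This paper extends Korf's theorem to graphs with cycles at a subpolynomial time per move, with an arbitrarily small fraction ε of exceptional moves (Theorem 1). With no exceptions we obtain O(√n) amortized time (Theorem 2). Both results need an undirected graph, bounded degree and lookahead, bounded integer costs, and a consistent integer heuristic. Sliding tile puzzles with Manhattan distance meet these conditions. Korf's theorem on trees does not need the conditions on the costs and the heuristic. Theorem 3 shows, for deterministic algorithms and under the k-Cycle Hypothesis, that the exceptions in Theorem 1 are necessary and that the exponent in Theorem 2 is optimal.

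The closest techniques come from shortest paths under edge deletions [7, 8, 9]. Those results do not apply directly, for two reasons. Our graph gains edges while it loses frontier states. Also, an error of ε times the estimated solution cost can exceed the length of a whole trip to the frontier, so we need an error of ε times the length of the trip itself.

We borrow labels that only increase from Even and Shiloach [7], and their use over a hierarchy of shortcuts from Henzinger, Krinninger and Nanongkai [8, 10]. The geometrically growing radii come from [11, 12]. Resumable A\* searches [13], backing up after raising a value [14], and slicing a search across moves [15] are also known. The new step is to build the hierarchy from A\* searches that pause at the agent's frontier, and to undercharge the shortcuts so that the error is paid for by the walk actually returned.

## 2 Locally Optimal Moves

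The problem space is a finite connected undirected graph of maximum degree b, with at least one goal and a start state that is not a goal. Edge costs c(x,y) are integers between 1 and W, and d denotes distance in the whole graph. The heuristic h is integer-valued, zero at goals, and *consistent*: |h(x) − h(y)| ≤ d(x,y). A walk P has cost c(P) and |P| edges.

At first only the start state is generated. Expanding a state generates its neighbors and reveals their names, their heuristic values, the connecting edge costs, and which of them are goals. Goals are never expanded. The *frontier* is the set of generated but unexpanded states. The agent stops when it is at a goal.

When the agent first occupies a non-goal state x, a *lookahead* expands some states within distance λ of x, after which x itself is expanded. Later visits to x expand nothing. Any such rule is allowed, including Korf's fixed-depth minimin search with or without alpha pruning. If λ = 0, only x is expanded.

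We treat b, W and λ as constants, and a lookahead as a constant number of operations on the table of generated states. Thus n = O(T) after T ≥ 1 moves. Time is measured on a word RAM whose words hold state names, heuristic values and O(log(n/ε))-bit numbers. Tables are balanced search trees, and logarithms are to base 2.

At any moment, define

V(x) = min { d(x,f) + h(f) : f is unexpanded },  R(x) = V(x) − h(x).

Call a shortest path from x to a minimizing f a *best path*. The *regret* of a move from x to y is c(x,y) + V(y) − V(x), evaluated when the move is made.

**Lemma 1.**

1. *V never decreases over time, and |V(x) − V(y)| ≤ d(x,y).*
2. *0 ≤ R(x) ≤ 2d(x,f) for every unexpanded f.*
3. *If y is on a best path from x, then V(y) = V(x) − d(x,y) and R(y) ≤ R(x).*
4. *Every generated state has a best path that ends on the frontier and whose other states are expanded.*
5. *Regret is a nonnegative integer, and it is zero exactly for the locally optimal moves.*

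**Proof:** Part 1 holds by the triangle inequality and because the unexpanded set only shrinks. Part 2 follows from |h(f) − h(x)| ≤ d(x,f).

In part 3, the rest of the path gives V(y) ≤ V(x) − d(x,y), and part 1 gives equality. Then h(y) ≥ h(x) − d(x,y) gives R(y) ≤ R(x).

For part 4, cut a best path at its first unexpanded state. By consistency this does not increase distance plus heuristic value.

For part 5, regret is nonnegative by part 1. A locally optimal move has regret zero by parts 3 and 4. Conversely, if the regret is zero, the edge followed by a best path from y to the frontier is a best path from x. ∎

## 3 Probe Search

Probe search is a planner. Given an expanded state x, it returns a walk from x to the frontier. It inspects only the generated graph, and it keeps its data between calls. States are expanded only between calls.

Fix powers of two η ≤ 1/16 and N ≥ 2, and suppose that n ≤ N throughout. Put

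q = 16/η,  k = ⌈√(log N / log q)⌉,  σ = 2^{⌈(log N)/k⌉}.

Then σ^k ≥ N. There is a separate data structure for each *scale* B = 1, 2, 4, …. At scale B, for 0 ≤ i < k, put

ρ = B/q^k,  r_i = q^{i+1}ρ,  δ_i = 2(r_0 + … + r_{i−1}).

Here δ_0 = 0. Since δ_i ≤ 4q^iρ and ηr_i = 16q^iρ, we have

3δ_i + ρ ≤ ηr_i ≤ ηB.  (1)

**Probes.** A *probe* p = (u,i) is an A\* search from the generated state u, confined to radius r_i. We call i its *level*. It has a label L(p), initially h(u), and a set S(p) of *scanned* states, initially empty. A level-0 probe is created when it is first referred to.

A probe also has *entries* (y,g). Each represents, by parent pointers, a walk of cost g from u to y. The initial entry has y = u and g = 0. Entries with g < r_i go into a heap with key g + h(y). The others go at the end of a list of *exits*.

To *resume* p, repeat the following step as long as p has no delegate (defined below), its heap is nonempty, and the minimum entry (y,g) has y expanded:

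> Remove the entry. If y ∉ S(p), add y to S(p) and create the entry (z, g + c(y,z)) for each neighbor z of y.

Thus a probe pauses at a frontier state, and it can continue once a lookahead has expanded that state.

**Delegates.** As soon as |S(p)| = σ^{i+1}, the probe receives a permanent *delegate* and a walk to it, called its *link*.

- If S(p) meets S(p′) for some *leader* p′ = (u′,i), the delegate is (u′,i+1). The link follows the recorded walks from u to a common scanned state and on to u′. It costs less than 2r_i.
- Otherwise p becomes a leader. Its delegate is a new probe (u,i+1), and its link is empty.

Leaders of one level have disjoint scanned sets, so there are at most N/σ^i probes of level i. A probe of level k−1 never receives a delegate, because fewer than N states are expanded.

**Options.** After being resumed, p offers the following options.

| Option | Available when | Walk | Leads to | Price |
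|---|---|---|---|---|
| Stop | p has no delegate, and its heap has a minimum entry (f,g) | that of the entry | frontier state f | g + h(f) |
| Jump | p has no delegate, and (y,g) is an exit | that of the entry | probe (y,0) | (1−η)g + L(y,0) |
| Climb | p has a delegate p′ | the link | probe p′ | 2r_i + L(p′) |

An option is *affordable* if its price is at most L(p).

**The search at scale B.** Start with an empty stack and repeat these steps.

1. If the stack is empty, fail if L(x,0) = ∞, and otherwise push (x,0).
2. Resume the top probe p = (u,i).
3. If p has an affordable stop, return the concatenation of the walks of the options taken along the stack, followed by the walk of the stop.
4. Otherwise, if p has an affordable jump or climb, push the probe it leads to.
5. Otherwise *raise* L(p) by ρ, replace it by ∞ if it now exceeds h(u) + (1+η)B, and pop p.

The planner tries B = 1, 2, 4, … and returns the first walk found.

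### 3.1 Correctness of Probe Search

Labels never decrease, although new options keep appearing. We must show that they nevertheless stay low. A climb can leave the best path from x, and such deviations must not accumulate. We therefore compare each label with V at every nearby state.

**Lemma 2.** *At scale B the following always holds. If (u,i) is a probe and x is any state with d(u,x) ≤ δ_i and R(x) ≤ B, then*

L(u,i) ≤ V(x) + ηB − 2δ_i.

**Proof:** We first check two standard properties of A\* for a probe p = (u,i).

- (a) Every scanned state y was scanned from the entry (y, d(u,y)).
- (b) If d(u,z) < r_i and z ∉ S(p), the heap contains an entry with key at most d(u,z) + h(z).

Suppose (a) holds so far, and let z′ be the first unscanned state on a shortest path from u to z. The entry (z′, d(u,z′)) has been put in the heap. It is still there, since removing it would have left z′ scanned. By consistency its key is at most d(u,z) + h(z), which proves (b). When an entry (y,g) is next scanned, (b) with z = y gives g ≤ d(u,y). So (a) is preserved.

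We now prove the lemma by induction over time. An expansion can only increase V and R, so it preserves the claim. Fix p = (u,i) and x as in the statement, and write A = V(x) + ηB − 2δ_i. When p is created, its label is h(u) ≤ V(x) + δ_i ≤ A, by (1).

Suppose that p is about to be raised. It suffices to exhibit an option of price at most A − ρ. That option is unaffordable, so the raised label is less than A. The label is not replaced by ∞, because

A ≤ h(x) + (1+η)B − 2δ_i ≤ h(u) + (1+η)B.

If p has a delegate (u′,i+1), then d(u′,x) ≤ δ_i + 2r_i = δ_{i+1}. By induction the price of the climb is at most

2r_i + V(x) + ηB − 2δ_{i+1} = A − 2r_i ≤ A − ρ.

If p has no delegate, take a best path from x. It starts at distance at most δ_i < r_i from u. Let z be the last state of its longest initial segment whose states are all at distance less than r_i from u. There are two cases.

*The state z is not scanned.* By (b) there is a stop of price at most

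d(u,z) + h(z) ≤ δ_i + d(x,z) + V(z) = δ_i + V(x) ≤ A − ρ.

Here we used Lemma 1 and (1).

*The state z is scanned.* Then z is expanded, so the best path continues to a state y, and d(u,y) ≥ r_i. By (a), p has an exit (y,g) with g = d(u,z) + c(z,y). Hence r_i ≤ g ≤ δ_i + d(x,y). Lemma 1 gives R(y) ≤ B, so by induction L(y,0) ≤ V(y) + ηB. The price of the jump is therefore at most

g − ηr_i + V(y) + ηB ≤ V(x) + ηB + δ_i − ηr_i ≤ A − ρ,

again by (1). ∎

**Lemma 3.** *Called at an expanded state x, the planner returns a walk P to a frontier state f such that*

c(P) + h(f) ≤ V(x) + 5η·c(P).

*All states of P before the last are expanded, and only scales B ≤ 4WN are used.*

**Proof:** Labels are finite and strictly decreasing up the stack, so no probe appears on it twice. There are finitely many probes, and each is raised finitely often. Hence the search at each scale ends. By Lemma 2, it can fail only if R(x) > B.

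Suppose that it succeeds. A label changes only as its probe is popped, so every option along the stack is still affordable. Adding these inequalities gives

(1−η)c(P) + h(f) ≤ L(x,0).

If R(x) ≤ B, then L(x,0) ≤ V(x) + ηB by Lemma 2. If R(x) > B, the same bound holds because the finite label L(x,0) is at most h(x) + (1+η)B.

At the first successful scale, either B = 1 or R(x) > B/2. Since f ≠ x, Lemma 1 gives B ≤ 4d(x,f) ≤ 4c(P) in both cases. This proves the inequality. It also bounds the scale, because d(x,f) ≤ WN.

Finally, links contain only scanned states, and so does the walk of an entry before its last state. A jump to an unexpanded state y is followed at once by the affordable stop at y itself. So only the last state of P is unexpanded. ∎

### 3.2 Performance of Probe Search

A probe of a higher level scans more states, but there are proportionally fewer such probes. Every level therefore has the same bound on its total cost.

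**Lemma 4.** *Any sequence of calls, returning walks P_1, …, P_j, takes at most M(N + |P_1| + … + |P_j|) steps, where*

M = O(kσq^k log² N) = η^{−1} 2^{O(√(log N · log(1/η)))}.

**Proof:** Fix a scale. A probe of level i creates at most 1 + bσ^{i+1} entries and is raised at most 3q^k times.

The price of a jump never falls. We can therefore search the exits with a cursor that moves past unaffordable ones and returns to the start only when L(p) is raised. A table for each level records which leader, if any, has scanned each state. Finding a delegate then takes σ^{i+1} table lookups, and registering a new leader takes as many insertions.

Thus all resumptions, cursor advances and raises of one probe take O(σ^{i+1}q^k log N) steps. Summing over the at most N/σ^i probes of each level, and over the O(log N) scales, gives O(Nkσq^k log² N).

What remains costs O(log N) per iteration of the search, plus the time to write out the walks. Each iteration pushes, raises, returns or fails. Every push is either undone by a raise or survives in the final stack. That stack has at most k(|P|+1) probes, since each jump contributes an edge and at most k−1 climbs are consecutive. Each call fails at most once per scale. The cost not charged to raises is therefore O(log² N + k|P| log N) per call, where |P| ≥ 1.

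Lastly, σ ≤ 2·2^{√(log N log q)} and q^k ≤ q·2^{√(log N log q)}, which gives the second form of M. All labels and prices are multiples of q^{−k}, so they fit in O(1) words. ∎

## 4 Probe-RTA\*

We now turn the planner into an agent, which we call Probe-RTA\*. It moves in *trips*. At an expanded state x it calls the planner and obtains a walk P to a frontier state f. It follows P, one edge per move, until it is at a goal or a lookahead has expanded f. In the second case it begins a new trip.

The parameter N is the least power of two that is at least n. When N has changed since the last call, the planner abandons its data and starts afresh. We call a period with one value of N an *epoch*.

To bound the time per move, each call is run in slices of M/η steps. After a slice that leaves the call unfinished, the agent *stalls*: it moves to the state from which it entered x, and then back to x. Both states have been visited, so nothing is expanded during a call. We count every stalling move as a failure of local optimality.

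### 4.1 Correctness and Completeness of Probe-RTA\*

A trip may be cut short by a lookahead, and the current trip may have barely begun. The next lemma shows that the moves already made still pay for all the planned walks.

**Lemma 5.** *Suppose that every trip is planned with c(P) + h(f) ≤ V(x) + θc(P), where 0 ≤ θ ≤ 1/2. For T ≥ 1, consider the trips whose planning begins before move T. Their walks have total cost O(T). The moves made along each walk P have total regret at most θc(P).*

**Proof:** Since V(x) ≤ d(x,f) + h(f), the hypothesis gives c(P) ≤ 2d(x,f).

A trip other than the last ends after some number ℓ ≥ 1 of moves along P, when f is expanded. The agent is then within λ of f, so d(x,f) ≤ Wℓ + λ ≤ (W+λ)ℓ. These numbers ℓ sum to at most T. The target of the last trip was generated when the agent was within λ + W of it, so for that trip d(x,f) ≤ WT + λ + W. This proves the first claim.

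Now let the agent be at y, with a part of P of cost g remaining. Consider the slack g + h(f) − V(y). It starts at no more than θc(P). Each move lowers it by exactly the regret of that move, and expansions cannot raise it. It is nonnegative while f is unexpanded, which includes the instant after the last move of the trip. This proves the second claim. ∎

**Theorem 1.** *Consider finite connected undirected problem spaces with bounded degree, bounded integer edge costs, a consistent integer heuristic and bounded lookahead. For every 0 < ε ≤ 1/2, Probe-RTA\* with a suitable η = Θ(ε) has the following properties.*

1. *For every T, at most εT of its first T moves are not locally optimal.*
2. *Each move takes at most ε^{−2} 2^{O(√(log n · log(1/ε)))} steps, where n is the number of states generated so far.*
3. *It reaches a goal.*

**Proof:** We first check that the agent need not stall before its first move, when it has no previous state. In the first call N = O(1) and |P| ≤ 2(λ+W). By Lemma 4, this call finishes within one slice if η is below a suitable constant.

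Fix T ≥ 1, and let P_1, …, P_j be the walks of the trips whose planning begins before move T. By Lemma 3, Lemma 5 applies with θ = 5η. Hence the walks have total cost O(T), and the moves along them have total regret O(ηT). A move that is not locally optimal has regret at least 1, so there are O(ηT) such moves along the walks.

A call that takes w steps causes at most 2ηw/M stalling moves. Apply Lemma 4 in each epoch, with the value of M for that epoch. The number of stalling moves is at most

2η( Σ_epochs N + |P_1| + … + |P_j| ).

The values of N sum to less than 4n = O(T), so this is also O(ηT). The hidden constants depend only on b, W and λ. Taking η to be a sufficiently small constant multiple of ε, rounded down to a power of two, proves part 1.

Between consecutive moves the agent performs at most one lookahead, one computation of the parameters, and one slice. Since N < 2n, the bound on M gives part 2.

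Every trip is finite, and it either reaches a goal or ends with a new expansion. The space is finite, so part 3 follows. ∎

For fixed ε, the time per move is 2^{O(√(log n))} = n^{o(1)}. The bound does not involve the size of the unexplored part of the space.

### 4.2 Probe-RTA\* with Real Costs

With real costs, a regret can be positive but tiny. The natural measure is then total regret, for which we obtain an amortized result.

**Corollary.** *Let the space be undirected with bounded degree, and let λ = 0. Let the costs be real numbers in [1,W], with W arbitrary, and let h be real-valued and consistent. Count arithmetic on reals as unit cost. Then Probe-RTA\* without stalls, with a suitable η = Θ(ε), reaches a goal with total regret at most ε times its travel cost. Its average time per move is ε^{−1} 2^{O(√(log n · log(1/ε)))} log(2W).*

**Proof:** Lemmas 2 and 3 do not use integrality. In Lemma 4, W affects only the number of scales, which becomes O(log(NW)). Since λ = 0 and only the last state of a walk is unexpanded, every walk is followed to its end. The slack argument of Lemma 5 bounds the total regret by 5η times the travel cost. Summing Lemma 4 over the epochs gives the time bound. ∎

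## 5 Exact-RTA\*

We return to the assumptions of Section 2 and ask what it costs to allow no exceptions. Exact-RTA\* uses the same trips and epochs, with no stalls and a simpler planner. It maintains small values of R by the method of [7] and recomputes large ones from scratch. Recomputation is affordable because a large value of R forces a long trip.

Let B = ⌈√N⌉, and give each generated state u a label L(u), initially h(u). To plan from x, use a stack as before. When the stack is empty, push x if L(x) is finite, and fail otherwise. Treat the top state u as follows.

- If u is unexpanded, return the stack as the walk.
- Otherwise, push a neighbor y with c(u,y) + L(y) ≤ L(u), if there is one.
- Otherwise, raise L(u) by 1, replace it by ∞ if it exceeds h(u) + B, and pop u.

On failure, find a best path by running Dijkstra's algorithm on the generated graph. This is correct by part 4 of Lemma 1. With a bucket queue it takes O(N) steps.

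### 5.1 Performance of Exact-RTA\*

**Theorem 2.** *Under the assumptions of Theorem 1, Exact-RTA\* reaches a goal and every move is locally optimal. For every T ≥ 1, its first T moves take O(T√n) steps in total.*

**Proof:** We claim that L(u) ≤ V(u) whenever R(u) ≤ B. This holds initially and is preserved by expansions. Suppose such a state u is raised, and let y be the next state on a best path from u. Then R(y) ≤ B, so

L(u) < c(u,y) + L(y) ≤ c(u,y) + V(y) = V(u).

By integrality the new label is at most V(u) ≤ h(u) + B. This proves the claim.

If the stack search succeeds, then c(P) + h(f) ≤ L(x). Moreover L(x) ≤ V(x), by the claim if R(x) ≤ B and by the cap on finite labels otherwise. Dijkstra's algorithm also returns a walk with c(P) + h(f) ≤ V(x). So Lemma 5 applies with θ = 0. Every regret is zero, and the walks have total cost O(T). The agent reaches a goal as in Theorem 1.

An epoch has O(NB) raises, and each push is either undone by a raise or belongs to a returned walk. The stack searches therefore take O(n^{3/2} + T) steps in all.

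Dijkstra's algorithm runs only when R(x) > B. By Lemma 1 its walk then has c(P) > B/2, so its O(N) steps are O(√N·c(P)). These runs take O(T√n) steps in all. Recording the generated graph takes O(n log n) steps. Since n = O(T), the theorem follows. ∎

### 5.2 Limits of Exact Decisions

Our lower bounds are conditional. In this subsection k denotes a cycle length. The *k-Cycle Hypothesis* (see [16]) states that for every α > 0 there is a k such that no word RAM algorithm detects a cycle of length k in directed graphs with m arcs in O(m^{2−α}) time.

The reduction from cycles to distances in a layered graph follows [16], and the use of rollback for worst-case bounds follows [17]. The additional difficulty is that the agent chooses its own route and breaks its own ties. We must make it compute the distances we want.

**Theorem 3.** *Assume the k-Cycle Hypothesis. Consider a deterministic algorithm that makes only locally optimal moves on undirected unit-cost spaces with maximum degree 5, heuristic values in {0,1}, and λ = 0. For every α > 0:*

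1. *it cannot always make its first T moves in O(T·n^{1/2−α}) steps;*
2. *it cannot always make each move in O(n^{1−α}) steps.*

**Proof:** We may assume α < 1/2. Fix any k. From either time bound we will detect k-cycles in m^{2−α} polylog m steps. Since α does not depend on k, this contradicts the hypothesis.

*The core.* Discard isolated vertices of the input digraph. Color-coding [18] constructs, deterministically and in m polylog m time for fixed k, O(log m) colorings with k colors such that any k vertices get distinct colors in one of them.

For each coloring and each order of the colors, let U_0, …, U_{k−1} be the color classes, and let U_k contain a copy v′ of each v ∈ U_0. Keep the arcs from each class to the next, redirecting those from U_{k−1} to U_0 to the copies. It suffices to decide, in each such layered digraph, whether some v ∈ U_0 reaches v′.

Let t = ⌈log m⌉. Replace the arcs leaving each vertex by a tree rooted there, with at most two children per node and one leaf at depth t for each arc. Do the same for entering arcs, identify the two leaves of each arc, and forget directions. Give U_j height 2tj and the tree nodes the intermediate heights, so that every edge changes the height by one. A path of length 2tk from v to v′ must rise at every step. It therefore exists exactly when v reaches v′.

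Next join each vertex of the layers, by a new path of length tk+1, to its own leaf of a new balanced binary tree. A path from v to v′ through this connecting part is longer than 2tk.

Call the resulting graph H. It has O(m log m) vertices, and its diameter is at most a known Δ = O(log m). Its degrees are at most 5. They are at most 3 on U_0, on U_k, and at the root of the connecting tree. It suffices to find the distances d_H(v,v′). Put D = Δ + 3.

*Loops and baits.* A *loop of radius r* at a vertex v of H is a cycle of length 2r through v whose other states are new. Its *bait* is a further new state, adjacent to the state opposite v. The bait is at distance r+1 from v.

We attach loops, all of radius at least D, at distinct vertices of degree at most 3. Call the states of H and of the loops *plain*. Set h = 0 on the plain states and the goal, and h = 1 elsewhere. This heuristic is consistent. Everything else in the space will be attached only to baits. The agent starts in H.

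With λ = 0, V changes only when the agent reaches a new state, and each locally optimal move lowers the value at the agent's position by one. So from a newly visited state x, the next new state f minimizes d(x,f) + h(f), and it is reached in exactly d(x,f) moves.

*The opening phase.* We claim that the agent visits all plain states before any bait, uses at most D moves per state, and finishes within distance 1 of H.

Suppose it has just reached a new state within distance 1 of H, and that each loop is either fully visited or unvisited outside H. This holds at the start. If an unvisited plain state remains, then one lies in or next to H, at distance at most Δ+2. Every bait is at distance at least D. So the next new state is plain, and it is either in H or the first state of a fresh loop.

In the second case, the next state around the loop is at each step the only adjacent frontier state with h = 0. The agent therefore goes around the whole loop and finishes next to H. The supposition holds again, and the claim follows.

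*Part 1.* Take up to ⌈√m⌉ pairs (v,v′), and list their members as v_1, …, v_p with each pair consecutive. Attach a loop of radius jD at v_j, and attach the goal to the last bait.

After the opening phase, the distance to bait j lies between jD and jD + Δ + 2, so the agent goes to bait 1. The distance from bait j to a different bait j′ is

(j + j′)D + 2 + d_H(v_j, v_{j′}).

Since D > Δ, the agent visits the baits in order. Counting its moves reveals every d_H(v_j, v_{j+1}).

The space has O(m log m + p²D) = O(m log m) states, and the run has O(m log² m) moves. Under the first time bound it takes m^{3/2−α} polylog m steps. All pairs are covered by O(√m) runs, for a total of m^{2−α} polylog m.

*Part 2.* Attach a loop of radius D at the root of the connecting tree, a loop of radius 2D at each vertex of U_k, and a loop of radius 3D at each vertex of U_0. To test a single pair (v,v′), complete the space as follows.

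- Form a chain of edges that starts at the root's bait and runs, in any order, through all baits of U_k except that of v′.
- Join the end of the chain to the bait of v by a new path of length 6D, the *tunnel*.
- Attach the goal to the bait of v′.

After the opening phase, the agent goes to the root's bait. It then follows the chain and the tunnel, because all frontier states now have h = 1 and exactly one of them is adjacent at each step.

From the bait of v, the bait of v′ is at distance

5D + 2 + d_H(v,v′) < 6D.

Indeed, going back through the tunnel costs at least 6D, and a detour from H through the chain costs more than Δ. Every other frontier state is a bait of U_0, at distance at least 6D. So the number of moves to the next new state reveals d_H(v,v′).

We test all pairs in one simulation. The opening phase is run once, because it expands no bait and so reveals nothing about the completion. We choose the successor of a bait on the chain only when that bait is expanded.

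Suppose the agent has just arrived at the current end of the chain, which is not yet expanded. Let Y be the set of vertices of U_k whose baits it has not reached. If Y = {v′}, supply the tunnel and run the test. Otherwise split Y into halves Y_1 and Y_2. Extend the chain through the baits of Y_2, recurse on Y_1, and restore the algorithm's memory from a log of its writes. Then do the same with the halves exchanged.

Every branch of this recursion is a genuine run on one fixed space with O(m log m) states, so the worst-case bound applies to every simulated move. The opening phase has O(m log² m) moves. The chains have O(m log m) moves in total, and the tests have O(mD). Restoring memory costs no more, up to a constant factor, than the steps it undoes. Under the second time bound, the total is again m^{2−α} polylog m. ∎

The exponent in part 1 is attained by Theorem 2. The exponent in part 2 is attained by running Dijkstra's algorithm before every trip.

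## 6 Conclusions

We have studied Korf's local optimality guarantee on undirected graphs with bounded degree and lookahead, bounded integer costs, and a consistent integer heuristic. There the guarantee holds for all but any fixed fraction ε of the moves, with subpolynomial time for each move. It holds for every move with O(√n) amortized time. Under the k-Cycle Hypothesis, deterministic algorithms can neither lower that exponent nor remove the exceptions while keeping the worst-case time polynomially below n.

The time in Theorem 1 still grows with n. Whether it can be made polylogarithmic, or constant for fixed ε, remains open.
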